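# Partition numbers count the structure coefficients of multiplayer games on regular graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair approximation gives a multiplayer game one replicator equation for all triangle-free graphs of degree $k$. How much more an exact equation must know about the graph has been unclear. Here, we answer this for pairwise comparison on infinite, periodic, transient graphs, taking the replicator equation to be the weak-selection drift at neutral equilibrium. When any number of strategies is allowed, exactly $p(k+2)-1$ structure coefficients are needed in the limit of large girth, where $p$ is the partition function. The same number is a lower bound at every girth, even for a rule that predicts only the direction of selection. We also show that, for sufficiently large $k$, a single game approximates every member of any given compact family of replicator dynamics when only the graph is changed. Finally, the known critical fine for pool punishment is an upper bound on all these graphs. A suitable graph of large girth lowers it by a factor asymptotic to $(k+1)/2$, and no graph does better.

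---

Much of the appeal of evolutionary graph theory lies in how little it needs to know about the graph. The rule $b/c>k$ involves only the degree [1], as does the replicator equation of Ohtsuki and Nowak for two-player games [2]. Wang, Perc and Szolnoki extended this equation to games with $k+1$ players and any number of strategies [3]. Their derivation uses pair approximation and assumes that there are no triangles. Once again, only the degree appears in the result.

Exact theories replace the degree by structure coefficients, which depend on the population but not on the game. One coefficient suffices for two players and two strategies [4], and three suffice for two players and any number of strategies [5]. Similar rules hold for multiplayer games with two strategies [6] and with many [7]. These counts follow from symmetry. They say how many coefficients are enough, but not how many can vary independently among regular graphs.

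Individual coefficients can be expressed through coalescing random walks, both on lattices [8] and on finite graphs [9,10], and this has been done for public goods games on arbitrary networks [11]. Closure methods have also been refined [12] and extended to hypergraphs [13]. Simulations of multiplayer games agree with pair approximation on random regular graphs and depart from it on lattices [14]. This suggests that short cycles are the obstacle, and that a few parameters should suffice when the girth, the length of the shortest cycle, is large.

In this work, we show that they do not suffice, and we find the exact number that is needed at large girth. It grows faster than any power of $k$. To our knowledge, no such lower bound was known for regular graphs of any girth. The construction also gives, for large $k$, one game whose replicator equation can be prescribed approximately through the choice of graph. As an application, we find the asymptotically sharp range of the critical fine for pool punishment.

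## Results

### Model overview

A *graph* $\Gamma$ is always infinite, connected, simple and $k$-regular, with $k\ge3$. We make two further assumptions throughout.

- The graph is periodic: a group of automorphisms acts freely on its vertices with finitely many orbits. A random vertex is a uniformly chosen orbit representative.
- The graph is transient, so that neutral copying preserves local diversity.

The $k$-regular tree $\mathbb T$ is an example.

The game and the update rule are those of ref. [3]. There are $n$ strategies. Each vertex organizes a game with its $k$ neighbors, in which an $i$-player with co-player configuration $\mathbf k$ earns $a_{i|\mathbf k}$. We put $\|a\|=\max|a_{i|\mathbf k}|$. The payoff $\pi_u$ of a vertex $u$ is summed over its $k+1$ games. At rate one, $u$ picks a random neighbor $v$ and copies it with probability $1/(1+e^{-\delta(\pi_v-\pi_u)})$.

At $\delta=0$ this is the voter model, whose equilibrium with frequencies $x$ has a standard description [15]. Run coalescing random walks from all vertices, and put two vertices in the same *clan* if their walks merge. Then give each clan an independent strategy with law $x$.

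Let $u$ be a random vertex and $v$ a random neighbor of $u$. Choose an organizer $w$ uniformly from $u$ and its neighbors. Let $z_1,\dots,z_k$ be the co-players of $u$ in the game of $w$, in random order. We call $(u,v,z_1,\dots,z_k)$ the *sample*, and we write $s_y$ for the strategy at $y$.

Start the process from the neutral equilibrium. Expanding the copying probability and exchanging $u$ with $v$ gives

$$
\dot x_i=\frac{\delta(k+1)}2F_i^\Gamma(a,x)+O(\delta^2),\qquad
F_i^\Gamma(a,x)=\mathbb E\big[(\mathbf 1_{s_u=i}-\mathbf 1_{s_v=i})\,a_{s_u|\mathbf k}\big],\tag{1}
$$

where $\mathbf k$ is the configuration of $z_1,\dots,z_k$. All our results concern the vector field $F^\Gamma$. It is the field obtained by separating time scales as in ref. [3], whose Eq. (4) evaluates the same expectation by pair approximation.

Let $\gamma_\Gamma>0$ be the probability that $u$ and $v$ belong to different clans. This number sets the speed of selection, since $|F_i^\Gamma|\le\gamma_\Gamma\|a\|$. We measure errors relative to it.

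### The number of structure coefficients

Let $p(j)$ be the number of partitions of the integer $j$, and put

$$D=p(k+2)-1 .$$

**Theorem 1.** *Fix $k\ge3$.*

*(a) Fix $g$, a number of strategies $n\ge k+2$, and an interior state $x$. There are $D$ graphs $\Gamma_1,\dots,\Gamma_D$ of degree $k$ and girth at least $g$ such that*

$$a\longmapsto\big(F_1^{\Gamma_1}(a,x),\dots,F_1^{\Gamma_D}(a,x)\big)$$

*maps onto $\mathbb R^D$. Consequently, any rule*

$$F_1^\Gamma(a,x)>0\iff\sum_{l=1}^d\sigma_l(\Gamma)A_l(a)>0\tag{2}$$

*that holds for all games and all graphs of degree $k$ and girth at least $g$ has $d\ge D$. The functions $\sigma_l$ and $A_l$ may be arbitrary.*

*(b) There are $D$ vector fields $A_l(a,x)$, linear in $a$ and independent of the graph, with the following property. Every graph of degree $k$ and girth at least $g$ has coefficients $\sigma_l(\Gamma)$ such that*

$$\Big\|F^\Gamma(a,x)-\sum_{l=1}^D\sigma_l(\Gamma)A_l(a,x)\Big\|_\infty\le\varepsilon_k(g)\,\gamma_\Gamma\|a\|$$

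*for all $n$, $a$ and $x$, where $\varepsilon_k(g)\to0$ as $g\to\infty$. No $D-1$ such fields have this property.*

*(c) An exact representation on all graphs of degree $k$ is possible with $t_k=\sum_{j=0}^k(k+1-j)p(j)$ terms.*

Part (c) is a symmetry count of the kind found in refs. [5–7], and we include it for comparison. By the Hardy–Ramanujan formula, both $D$ and $t_k$ equal $\exp\big(\pi\sqrt{2k/3}+O(\log k)\big)$. For $k=3,4,8,24$, we have $D=6,10,41,2435$. One of the coefficients can be absorbed into the unit of time.

The theorem has an intuitive reading. A graph of large girth behaves like the tree, except that each neighborhood sees a random local frequency in place of $x$. The sample has $k+2$ members, so it detects the moments of this frequency up to order $k+2$. Integer partitions index these moments, and nested communities make all of them independent.

### One game with any dynamics

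Differences between graphs can change the entire phase portrait. Let $\Delta$ be the simplex of frequencies.

**Theorem 2.** *Fix $n\ge2$, $\varepsilon>0$, and a set $\mathcal F$ of continuous payoff functions $f:\Delta\to\mathbb R^n$ that is compact in the uniform norm. For every sufficiently large $k$, there is one $n$-strategy, $(k+1)$-player game $a$ with the following property. For every $f\in\mathcal F$ and every $g$, some graph $\Gamma$ of degree $k$ and girth at least $g$ satisfies*

$$\Big|F_i^\Gamma(a,x)-x_i\Big(f_i(x)-\sum_jx_jf_j(x)\Big)\Big|\le\varepsilon x_i\qquad\text{for all }i\text{ and all }x\in\Delta .$$

For example, $\mathcal F$ may consist of all matrix games with entries in $[-1,1]$. With two strategies, one payoff table then gives dominance of either strategy, coexistence, or bistability, depending on the graph. With three strategies, it gives cyclic dominance in either direction. All these graphs look like the same tree up to any prescribed distance, and pair approximation assigns them the same equation.

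### Pool punishment in public goods games

Consider the public goods game with contribution $c>0$ and synergy factor $r<k+1$. A pool punisher contributes and also pays $\alpha\ge0$. A defector is fined $\beta$ in each game that contains a punisher. The net cost of being a punisher is

$$\kappa=c-\frac{rc}{k+1}+\alpha .$$

Let $\beta^\star(\Gamma)$ be the fine above which rare punishers invade defectors under $F^\Gamma$. Pair approximation gives the value $(k+1)\kappa/2$ [3].

**Theorem 3.** *Every graph of degree $k$ satisfies*

$$\kappa\le\beta^\star(\Gamma)\le\frac{k+1}2\,\kappa .$$

*Fix $\varepsilon>0$ and let $k$ be sufficiently large. Then $\beta^\star(\mathbb T)\ge(1-\varepsilon)(k+1)\kappa/2$. For every $g$, some graph of degree $k$ and girth at least $g$ has $\beta^\star(\Gamma)\le(1+\varepsilon)\kappa$.*

The threshold of ref. [3] is thus a guarantee that holds with or without triangles. Its growth with the degree can be removed without creating short cycles.

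## Discussion

If payoffs are linear in the co-player configuration, Eq. (1) involves only three lineages, and at most three coefficients matter. A general multiplayer game involves $k+2$ lineages. Excluding short cycles fixes how they merge in the recent past, but leaves their remote ancestry free. Theorem 1 measures this freedom exactly. Theorem 2 shows that no refinement of pair approximation based on bounded neighborhoods can predict the direction of selection for all games and graphs.

Several ingredients of our construction are classical. Lineages on rapidly mixing graphs follow Kingman's coalescent [16], and an island with emigration produces the Ewens distribution [17]. Iterating the Ewens distribution leads to hierarchical Dirichlet laws [18,19]. We realize these laws at fixed degree and arbitrary girth, determine their span, and prove that nothing outside this span survives at large girth.

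The results have limits. Selection tends to zero with the graph fixed, and our graphs contain large, weakly linked communities. We study the drift in Eq. (1) and do not prove convergence of trajectories, which is established for lattices in ref. [8]. Theorem 2 gives no bound on the degree or on the size of the payoffs. At a fixed girth, the exact number of coefficients is only confined between $D$ and $t_k$. Death-birth updating is not treated.

## Methods

### Random walks

Walks jump at rate one. Their transition kernel $P_t$ is symmetric, and $G=\int_0^\infty P_t\,dt$ is the Green function. We build coalescing lineages from independent walks, letting a merged lineage follow the walk with the smaller label.

Independent walks from $y$ and $z$ spend expected time $G(y,z)/2$ together. A meeting lasts for expected time $1/2$, so

$$\mathbb P(\text{the walks ever meet})\le G(y,z).\tag{3}$$

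The kernel $P_t(y,z)$ is bounded by $\max_yP_t(y,y)$, which is integrable and tends to zero. Hence $G(y,z)\to0$ at large distances, which gives $\gamma_\Gamma>0$. It also follows that the distance between independent walks tends to infinity in probability.

On $\mathbb T$, the kernel decays exponentially in $t$, and walks at distance $j$ meet with probability $(k-1)^{-j}$. In particular, $\gamma_{\mathbb T}=(k-2)/(k-1)$.

### Ancestral partitions

Put $K=k+2$ and label the sample $1,\dots,K$, with $u$ first and $v$ second. The clans induce a random partition of these labels. We denote its law by $\mu_\Gamma$, viewed as a row vector. If $v$ is also a co-player, its two labels are merged from the start.

Only partitions that separate $1$ from $2$ contribute to Eq. (1). We write $\mu^\circ$ for the restriction of a vector $\mu$ to these partitions. Each has a *type* $\tau=(m,m',\lambda)$. Here $m$ and $m'$ count the co-players in the blocks of $u$ and $v$, and $\lambda$ lists the sizes of the other blocks. There are $t_k$ types. Since the co-players are in random order, the type probabilities determine $\mu_\Gamma^\circ$. Moreover,

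$$F^\Gamma(a,x)=\sum_\tau\mu_\Gamma(\tau)F^\tau(a,x),\tag{4}$$

where $F^\tau$ is the expectation in Eq. (1) for a fixed partition of type $\tau$. This proves Theorem 1(c).

**Lemma 1.** *For $n\ge K$ and interior $x$, the map $a\mapsto(F_1^\tau(a,x))_\tau$ is onto $\mathbb R^{t_k}$.*

*Proof.* Given $\tau=(m,m',\lambda)$, let $a^\tau$ have one nonzero entry. It pays $1$ to a $2$-player whose co-players comprise $m$ of strategy $2$, $m'$ of strategy $1$, $\lambda_1$ of strategy $3$, $\lambda_2$ of strategy $4$, and so on. Then $F_1^\tau(a^\tau,x)<0$. If $F_1^{\tau'}(a^\tau,x)\ne0$, a partition of type $\tau'$ refines one of type $\tau$. Ordering types by their number of blocks therefore gives a triangular matrix with nonzero diagonal. ∎

### Merging matrices

Let $q=(q_1,q_2,\dots)$ be a probability vector. Give the blocks of a partition independent colors with law $q$, and merge blocks of equal color. We denote the transition matrix of this operation by $M_q$.

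The matrix $E_\theta$ instead merges the blocks according to the Ewens distribution. This distribution assigns probability

$$\frac{\theta^{\,l}\prod_{i=1}^l(b_i-1)!}{\theta(\theta+1)\cdots(\theta+b-1)}\tag{5}$$

to a partition of $b$ objects into sets of sizes $b_1,\dots,b_l$. We use three standard facts about it [20,21].

1. It is the law of the final partition when each pair of active lineages merges at rate $1$ and each active lineage is frozen at rate $\theta/2$.
2. We have $E_\theta=\mathbb EM_q$ for a random $q$. Products of the matrices $E_\theta$ therefore have this form too.
3. If its blocks receive independent strategies with law $x$, the strategies of the objects are independent samples from a random vector with law $\mathrm{Dirichlet}(\theta x)$.

## Supplementary Note 1: Construction of islands

A *piece* is a finite connected simple graph with $2s\ge4$ free half-edges $e_1,e_1',\dots,e_s,e_s'$, such that every vertex has total degree $k$. Take one copy for each element $h$ of the free group on generators $h_1,\dots,h_s$. Join $e_j$ in copy $h$ to $e_j'$ in copy $hh_j$. We call the result a *tree of pieces*. It is periodic and transient, and each of its cycles lies in one copy. The tree $\mathbb T$ arises when the piece is a single edge.

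**Lemma 2.** *Let $\Gamma$ be a tree of pieces with girth at least $g$, and let $\ell\ge1$. There is a number $\eta=\eta(\Gamma,\ell)\in(0,2/k]$ such that, for every integer $m\ge1$, some tree of pieces $\Gamma'$ with girth at least $g$ satisfies*

$$\|\mu_{\Gamma'}-\mu_\Gamma E_\theta\|_1\le C_k(k-1)^{-\ell/2},\qquad\theta=m\eta/\gamma_\Gamma .$$

*The constant $C_k$ depends only on $k$.*

Intuitively, the lineages first merge as they would on $\Gamma$. The survivors then mix through a large island, where they either merge or leave.

*Proof.* **Step 1: the graph.** The free group on $s$ generators embeds with finite index in $\mathrm{SL}_2(\mathbb Z)$. The Cayley graphs of its reductions modulo large primes have girth tending to infinity [22] and spectral gap bounded below [23].

Glue copies of the piece of $\Gamma$ along these Cayley graphs. This gives finite $k$-regular graphs $H$, with $N\to\infty$ vertices. Their spectral gap is bounded below, because the piece is fixed and connected. Their balls agree with those of $\Gamma$ up to a radius tending to infinity, and all orbits of $\Gamma$ are equally represented.

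Cut $m$ edges of type $e_1e_1'$ whose mutual distances tend to infinity. The graph stays connected for large $N$. Otherwise, expansion would give a component of bounded size, and the large girth of the Cayley graph would force it to border several cut edges.

To each of the $2m$ half-edges, attach a *funnel*, which is a rooted $(k-1)$-ary tree of depth $\ell$. Give each leaf $k-1$ free half-edges. This is a new piece, and $\Gamma'$ is its tree of pieces. For large $N$, its girth is at least $g$.

**Step 2: lineages that leave.** Start the sample in one copy of $H$, and freeze each lineage when it first reaches a leaf. Freezing changes the final partition only if one of the underlying walks meets another at or after its first visit to a leaf.

Condition on the time of this visit, on the funnel in which it occurs, and on the other walks. By symmetry, the leaf has the uniform law $\omega$ on the $(k-1)^\ell$ leaves of that funnel. By Eq. (3), the probability of then meeting a given other walk is at most

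$$\sup_zG(\omega,z)\le\max_{y\in\operatorname{supp}\omega}G(\omega,y)\le\max_{y\in\operatorname{supp}\omega}\sqrt{G(\omega,\omega)\,G(y,y)} .$$

The first inequality is the maximum principle, and the second is Cauchy–Schwarz.

A free half-edge at $y$ leads to a leaf of another copy. A sibling of that leaf has at least two half-edges leading to further copies. Repeating this gives an infinite binary tree with each edge subdivided into three, so $y$ sends a unit flow of bounded energy to infinity. The flows from distinct leaves are edge-disjoint. Thomson's principle [24] now gives $G(y,y)\le Ck$ and $G(\omega,\omega)\le Ck(k-1)^{-\ell}$.

Freezing therefore changes the law by $O_k((k-1)^{-\ell/2})$, uniformly in $\Gamma$, $m$ and $N$. It remains to show that the law with freezing tends to $\mu_\Gamma E_\theta$ as $N\to\infty$.

**Step 3: scattered lineages.** For $b\le K$, let $\nu_b(y)$ be the law of the final partition, with freezing, of lineages started at $y=(y_1,\dots,y_b)$. Let $\bar\nu_b$ be its average over $y\in H^b$. Call a sequence of configurations in $H$ *scattered* if the distances of its entries from each other and from the cut edges tend to infinity. We claim that

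$$\nu_b(y)-\bar\nu_b\to0\quad\text{along every scattered sequence.}\tag{6}$$

Run independent walks on the uncut graph $H$ for time $L=(\log N)^2$. The probability that two meet, or that one reaches a cut edge, is bounded by finitely many terms $C\int_0^{2L+2}P_t(y',z')\,dt$, in each of which $\operatorname{dist}(y',z')\to\infty$. These terms tend to zero, because $P_t\le1/N+e^{-ct}$ and $P_t(y',z')\to0$ for fixed $t$. At time $L$, the positions are asymptotically uniform in total variation. The Markov property proves Eq. (6).

**Step 4: balance of merging and leaving.** Pass to a subsequence along which every $\bar\nu_b$ converges, and keep the same notation for the limits. For distinct positions in $H$ or in the funnels, excluding leaves, first-step analysis gives

$$\sum_{i=1}^b\ \sum_{y'\sim y_i}\big[\nu_b(y\text{ with }y_i\text{ moved to }y')-\nu_b(y)\big]=0 .$$

Sum over all such $y$. A move to an unoccupied non-leaf cancels with its reverse. Only collisions and moves to leaves remain. We divide by $kN^{b-1}$ and evaluate both kinds of term. In each case, we run the walks for a time that tends to infinity slowly and then apply Eq. (6).

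For an ordered pair $(i,j)$, there are $(1+o(1))kN^{b-1}$ configurations with $y_i\sim y_j$. In almost all of them, the pair sees a large ball of $\Gamma$, and the other lineages are scattered and far from it. Averaged over edges, the pair scatters with probability tending to $\gamma_\Gamma$, and otherwise merges. The contribution is therefore $\gamma_\Gamma(\bar\nu^{ij}-\bar\nu_b)$. Here $\bar\nu^{ij}$ merges $i$ with $j$ and then applies $\bar\nu_{b-1}$.

For moves to leaves, the local limit is $\Gamma$ with one edge cut and two funnels attached. In this graph, define

$$k\eta=\sum_{\text{leaves }y}\mathbb P(\text{a walk from the parent of }y\text{ never reaches a leaf}).$$

This is the effective conductance from the leaves to infinity. It is positive by transience. It is at most $2$, because two edges separate the leaves from infinity. The contribution of lineage $i$ is $m\eta(\bar\nu^i-\bar\nu_b)$, where $\bar\nu^i$ makes $i$ a singleton and applies $\bar\nu_{b-1}$ to the others.

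We obtain

$$2\gamma_\Gamma\sum_{i<j}(\bar\nu^{ij}-\bar\nu_b)+m\eta\sum_i(\bar\nu^i-\bar\nu_b)=0 .$$

This recursion determines $\bar\nu_b$ from $\bar\nu_{b-1}$. It describes merging at rate $2\gamma_\Gamma$ and freezing at rate $m\eta$. Every subsequential limit is thus the Ewens distribution with $\theta=m\eta/\gamma_\Gamma$.

**Step 5: the sample.** With probability tending to one, a random sample of $\Gamma'$ lies in a copy of $H$, far from the cut edges. After a slowly growing time, its partition has law $\mu_\Gamma+o(1)$ and the surviving lineages are scattered. Steps 3 and 4 give the limit $\mu_\Gamma E_\theta$. ∎

## Supplementary Note 2: The span of nested islands

Let $\mathcal A$ be the linear span of the matrices $M_q$, and put

$$V=\{(\mu_{\mathbb T}M)^\circ:M\in\mathcal A\}.$$

Let $\Lambda$ be the set of integer partitions $\lambda$ with size $|\lambda|\le K$ and no part equal to $1$, including the empty partition. Padding with ones shows that $|\Lambda|=p(K)$. Define

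$$S_\lambda(q)=\prod_i\sum_jq_j^{\lambda_i}.$$

This is the probability that given disjoint sets of sizes $\lambda_1,\lambda_2,\dots$ are each monochromatic. Möbius inversion on set partitions gives fixed matrices $M^\lambda$ such that

$$M_q=\sum_{\lambda\in\Lambda}S_\lambda(q)M^\lambda.\tag{7}$$

**Lemma 3.** *The functions $S_\lambda$ are linearly independent, and the products $E_{\theta_1}\cdots E_{\theta_h}$ span $\mathcal A$.*

*Proof.* Each product equals $\mathbb EM_q$ for a random $q$. By Eq. (7), both statements follow if the resulting vectors $(\mathbb ES_\lambda)_{\lambda\in\Lambda}$ span $\mathbb R^\Lambda$. Suppose instead that they satisfy a nontrivial linear relation.

Put $\theta_j=1/(\epsilon t_j)$, with $t_j>0$, and let $\epsilon\to0$. By Eq. (5), merging $b$ blocks at stage $j$ has leading weight $(b-1)!\,(\epsilon t_j)^{b-1}$. Without the powers of $\epsilon$, these weights have exponential generating function $\Phi_{t_j}$, where

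$$\Phi_t(s)=-\frac{\log(1-ts)}t=s+\frac t2s^2+\frac{t^2}3s^3+\cdots .$$

Write $\Phi_{t_h}\circ\cdots\circ\Phi_{t_1}(s)=s+\sum_{b\ge2}g_bs^b/b!$. The leading contribution to $\mathbb ES_\lambda$ comes from histories that merge each of the given sets and make no other mergers. By the composition formula for exponential generating functions,

$$\mathbb ES_\lambda=\epsilon^{\sum_i(\lambda_i-1)}\Big(\prod_ig_{\lambda_i}+O(\epsilon)\Big).$$

The lowest power of $\epsilon$ in the supposed relation thus gives a nonzero polynomial in $g_2,\dots,g_K$ that vanishes on every composition of the maps $\Phi_t$.

Let $J$ be the group of real series $s+O(s^2)$ under composition, modulo $s^{K+1}$. It is a connected unipotent group with coordinates $g_2,\dots,g_K$. Let $Z\subset J$ be the real Zariski closure of our compositions. The group law is polynomial, so $Z$ is closed under composition.

For $\Phi\in Z$, the iterate $\exp(j\log\Phi)$ is polynomial in $j$. It belongs to $Z$ for all positive integers $j$, and hence for all real $j$. Therefore $Z$ is a closed subgroup. Its Lie algebra contains

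$$\log\Phi_t=\Big(\frac t2s^2+\frac{t^2}{12}s^3+\cdots\Big)\partial_s\qquad\text{for all }t>0 .$$

By scaling, the coefficient of $s^{j+1}$ is a constant multiple of $t^j$. Separating powers of $t$ shows that the Lie algebra contains $s^2\partial_s$ and $s^3\partial_s$. Since $[s^2\partial_s,s^j\partial_s]=(j-2)s^{j+1}\partial_s$, it is the whole Lie algebra of $J$. Hence $Z=J$, and no nonzero polynomial vanishes on it. This is a contradiction. ∎

**Lemma 4.** *The space $V$ has dimension $D$.*

*Proof.* Consider the functions $q\mapsto\langle\mu_{\mathbb T}M_q,\varphi\rangle$, where $\varphi$ vanishes on partitions that join $1$ and $2$. They form a space of dimension $\dim V$. They lie in the span of the $S_\lambda$, which contains the constants, and they vanish at $q=(1,0,\dots)$. Thus $\dim V\le p(K)-1$.

For the reverse inequality, take a nonempty $\lambda\in\Lambda$ and put $d=|\lambda|$. Choose a partition $\sigma$ of $\{1,\dots,d\}$ with block sizes $\lambda$ and with $1$ and $2$ in the same block. Obtain $\sigma'$ by making $2$ a singleton. Define

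$$\varphi_\lambda(\Pi)=\mathbf 1_{\Pi\text{ joins each block of }\sigma'}-\mathbf 1_{\Pi\text{ joins each block of }\sigma}.$$

This function vanishes when $\Pi$ joins $1$ and $2$.

If the first $d$ labels lie in distinct clans of $\mathbb T$, the expectation of $\varphi_\lambda$ after applying $M_q$ is $S_{\lambda'}-S_\lambda$, for some $\lambda'$ of size below $d$. Otherwise, it involves only functions $S_{\lambda'}$ of size below $d$.

The first case has positive probability. Indeed, if $w\notin\{u,v\}$, the sample consists of distinct vertices. With positive probability, its walks enter disjoint branches without meeting and stay there. The $p(K)-1$ functions obtained from the $\varphi_\lambda$ are therefore triangular in the $S_\lambda$, with nonzero diagonal. ∎

## Supplementary Note 3: Arbitrary graphs of large girth

**Lemma 5.** *Uniformly over graphs of degree $k$ and girth at least $g$, the distance from $\mu_\Gamma^\circ/\gamma_\Gamma$ to $V$ tends to zero as $g\to\infty$.*

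Since $\gamma_\Gamma$ can be arbitrarily small, every error in the proof must carry a factor $\gamma_\Gamma$.

*Proof.* Fix $n=K$, an interior state $x$, and a game with $\|a\|\le1$. Put $\gamma=\gamma_\Gamma$. The positive constants $C$ and $c$ depend only on $k$.

Let $\xi$ be the neutral equilibrium, with strategies written as unit vectors in $\mathbb R^n$. For $T\ge1$, let $h=P_T\xi$ be the local frequency. We will prove that

$$\big|F_1^\Gamma(a,x)-\mathbb EF_1^{\mathbb T}(a,h(u))\big|\le\gamma\big(Ce^{-cT}+o(1)\big),\tag{8}$$

where $o(1)$ tends to zero as $g\to\infty$ with $T$ fixed, uniformly in $\Gamma$.

This implies the lemma. Let $q$ list the masses that $P_T(u,\cdot)$ gives to the clans. Sampling a strategy from $h(u)$ amounts to sampling a clan from $q$ and reading its strategy. The second term in Eq. (8) is therefore Eq. (4) evaluated at $\mu_{\mathbb T}\mathbb EM_q$. This vector does not depend on $a$, and its restriction lies in $V$. Lemma 1 converts Eq. (8) into a bound on the distance to $V$. We then let $g\to\infty$, followed by $T\to\infty$.

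**Step 1: the local frequency varies slowly.** Put $\chi(y,z)=\mathbb P(\xi(y)\ne\xi(z))$ and

$$\rho(t)=\mathbb E\sum_zP_t(u,z)\chi(u,z)=1-\mathbb E\langle\xi(u),P_t\xi(u)\rangle .$$

Let $\mathcal L$ be the generator of the walk. Stationarity gives $(\mathcal L_y+\mathcal L_z)\chi(y,z)=0$ for $y\ne z$. On the diagonal, this expression equals $2\bar\chi(y)$, where $\bar\chi(y)$ is the average of $\chi(y,\cdot)$ over the neighbors of $y$. Periodicity and the symmetry of $P_t$ allow the two arguments to be exchanged in $\rho'$. Hence

$$\rho'(t)=\mathbb E[P_t(u,u)\bar\chi(u)]\le\gamma\max_yP_t(y,y).$$

A walk with fewer than $g$ steps returns to its start exactly when its lift to $\mathbb T$ does. It follows that

$$\mathbb E|h(u)-h(v)|^2=2\rho'(2T)\le\gamma\big(Ce^{-cT}+o(1)\big),\qquad
\mathbb E\big(1-|h(u)|^2\big)=\rho(2T)\le2T\gamma.\tag{9}$$

**Step 2: passing to the tree.** Choose a covering map $\mathbb T\to\Gamma$ uniformly among those that send a fixed root to a random vertex. Pull $\xi$ and $h$ back to $\mathbb T$. Their law is invariant under automorphisms that fix the root. It is also invariant under reversal of an edge, because reversal permutes the orbits of directed edges of $\Gamma$. Thus it is invariant under all automorphisms of $\mathbb T$.

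Take a sample in $\mathbb T$ and run $K$ independent walks from it until time $2T$, independently of $\xi$. Let $R$ be the subtree spanned by their paths. Its number of edges satisfies $\mathbb E|R|^2\le CT^2$. The endpoints of each edge have different strategies with probability at most $\gamma$. For any event $B$ determined by the sample and the walks, we therefore have

$$\mathbb P(B,\ \xi\text{ is not constant on }R)\le\gamma\,\mathbb E[|R|\mathbf 1_B]\le C\gamma T\sqrt{\mathbb P(B)}.\tag{10}$$

Let $\Psi(s_1,\dots,s_K)$ be the integrand of $F_1$ in Eq. (1). It vanishes when its arguments all agree. By stationarity and duality, $F_1^\Gamma$ is the expectation of $\Psi$, evaluated on $\xi$ at the time-$2T$ positions of coalescing walks on $\Gamma$. We build these walks by projecting the walks on $\mathbb T$.

We now make two replacements. First, let the lineages coalesce on $\mathbb T$ instead of $\Gamma$. This changes nothing unless $R$ has diameter at least $g$, which has probability $o(1)$. Second, switch off coalescence after time $T$. This changes nothing unless two walks meet after that time, which has probability at most $Ce^{-cT}$. By Eq. (10), both errors are within the bound in Eq. (8).

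Let $\Pi_T$ be the partition at time $T$, with lineages at $y_1,\dots,y_b$. Averaging over the remaining time leaves

$$\mathbb E\,\Psi_{\Pi_T}\big(h(y_1),\dots,h(y_b)\big).$$

Here $\Psi_\Pi$ is the multilinear function that gives the mean of $\Psi$ when the blocks of $\Pi$ receive independent strategies with the indicated laws.

**Step 3: replacing $h(y_j)$ by $h(u)$.** Condition on the sample and the walks, and expand about $(h(u),\dots,h(u))$. The second-order remainder is at most $C\sum_j|h(y_j)-h(u)|^2$.

Each first-order term has the form $W(h(u))\cdot(h(y_j)-h(u))$, where $W$ has Lipschitz constant at most $C$. An automorphism of $\mathbb T$ exchanges $u$ and $y_j$. The expectation of this term therefore equals

$$-\tfrac12\,\mathbb E\big[(W(h(y_j))-W(h(u)))\cdot(h(y_j)-h(u))\big],$$

which is also of second order. The triangle inequality along a path gives

$$\mathbb E|h(y_j)-h(u)|^2\le\operatorname{dist}(u,y_j)^2\,\mathbb E|h(u)-h(v)|^2 .$$

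The total error is at most $CT^2\,\mathbb E|h(u)-h(v)|^2$. By Eq. (9), it is within the required bound.

**Step 4: the final partition.** The partition $\Pi_T$ is independent of $h(u)$. It differs from the final partition on $\mathbb T$ with probability at most $Ce^{-cT}$. Since $\Psi$ vanishes on constant strings,

$$|\Psi_\Pi(h(u),\dots,h(u))|\le C\big(1-|h(u)|^2\big).$$

By Eq. (9), replacing $\Pi_T$ with the final partition costs at most $C\gamma Te^{-cT}$. The result is $\mathbb EF_1^{\mathbb T}(a,h(u))$. After decreasing $c$ to absorb the powers of $T$, we obtain Eq. (8). ∎

## Supplementary Note 4: Counting the coefficients

*Proof of Theorem 1(a,b).* Consider all limits of $\mu_{\Gamma_j}$, where the $\Gamma_j$ are trees of pieces with girth tending to infinity. Let $\mathcal K$ consist of those limits that separate $1$ from $2$ with positive probability. It contains $\mu_{\mathbb T}$.

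Take $\mu=\lim\mu_{\Gamma_j}\in\mathcal K$. The numbers $\vartheta_j=\eta(\Gamma_j,j)/\gamma_{\Gamma_j}$ are positive and bounded, so we may assume that they converge to some $\vartheta$. There are two cases.

- If $\vartheta>0$, Lemma 2 gives $\mu E_{m\vartheta}\in\mathcal K$ for every $m\ge1$.
- If $\vartheta=0$, taking $m_j=\lceil\theta/\vartheta_j\rceil$ gives $\mu E_\theta\in\mathcal K$ for every $\theta>0$.

In both cases, the rational function $\theta\mapsto\mu E_\theta$ lies in $\operatorname{span}\mathcal K$ for infinitely many $\theta$, and hence for all $\theta>0$. Thus $\operatorname{span}\mathcal K$ is invariant under every $E_\theta$. By Lemma 3, it contains $\mu_{\mathbb T}\mathcal A$. By Lemma 4, some $D$ members of $\mathcal K$ have linearly independent restrictions.

Linear independence persists under small perturbations. For every $g$, there are therefore $D$ graphs of girth at least $g$ with independent vectors $\mu_{\Gamma_j}^\circ$. Lemma 1 gives the surjectivity in (a).

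Suppose that Eq. (2) holds with $d<D$. Then $\sum_jc_j\sigma(\Gamma_j)=0$ for some real numbers $c_j$, at least one of which is positive. Choose a game for which $F_1^{\Gamma_j}>0$ exactly when $c_j>0$. Eq. (2) gives $\sum_jc_j\langle\sigma(\Gamma_j),A(a)\rangle>0$, which is a contradiction.

For (b), choose a basis $v_1,\dots,v_D$ of $V$, and put $A_l=\sum_\tau v_l(\tau)F^\tau$. Since $|F_i^\tau|\le\|a\|$, Lemma 5 gives the error bound.

Finally, suppose that $D-1$ fields sufficed. Fix $n=K$ and an interior $x$. On passing to the limit, the functionals $a\mapsto\sum_\tau\mu(\tau)F_1^\tau(a,x)$, for $\mu\in\mathcal K$, would lie in a space of dimension at most $D-1$. By Lemma 1 and the argument above, $D$ of them are independent. ∎

## Supplementary Note 5: Applications

Both applications use the following consequence of Lemma 2.

**Lemma 6.** *Fix $d\ge1$, $\theta>0$ and $\epsilon>0$. For all sufficiently large $k$ and every $g$, there is a graph of degree $k$ and girth at least $g$ on which the partition of the first $d+2$ labels is within $\epsilon$, in total variation, of the Ewens distribution with parameter $\theta$.*

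*Proof.* On $\mathbb T$, the vertex $v$ is a co-player with probability $2/(k+1)$. Walks from distinct vertices meet with probability at most $1/(k-1)$. The first $d+2$ labels therefore lie in distinct clans with probability $1-O(d^2/k)$.

Apply Lemma 2 to $\mathbb T$, with $\ell$ so large that its error is below $1/k$. Since $0<\eta/\gamma_{\mathbb T}\le4/k$, we can choose $m$ such that $m\eta/\gamma_{\mathbb T}$ is within $4/k$ of $\theta$. The Ewens distribution is consistent under restriction and continuous in $\theta$, which proves the claim. ∎

### One game with any dynamics

Fix distinct strategies $i$ and $j$, with unit vectors $e_i$ and $e_j$. For a polynomial $A$, define

$$U_\theta^{ij}A(x)=\mathbb EA(X),\qquad X\sim\mathrm{Dirichlet}(\theta x+e_i+e_j).$$

A coordinate with parameter zero is identically zero. The function $U_\theta^{ij}A$ is again a polynomial.

**Lemma 7.** *If $\theta_1,\dots,\theta_L\in(0,1)$ are distinct, the tuples $(U_{\theta_1}^{ij}A,\dots,U_{\theta_L}^{ij}A)$ are dense in $C(\Delta)^L$.*

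*Proof.* Let $\zeta_1,\dots,\zeta_L$ be finite signed measures on $\Delta$ that annihilate all these tuples. By the Hahn–Banach theorem, it suffices to show that they vanish. Polynomials determine measures on $\Delta$, so

$$\sum_l\int\mathrm{Dirichlet}(\theta_lx+e_i+e_j)\,\zeta_l(dx)=0 .$$

For $I\supseteq\{i,j\}$, let $\Delta_I$ be the set of states with $\operatorname{supp}(x)\cup\{i,j\}=I$. These sets partition $\Delta$. Their Dirichlet laws are carried by disjoint open faces, so the identity holds separately with each integral restricted to $\Delta_I$.

On the open face $I$, the Dirichlet density with parameter $y$ is $B(y)^{-1}\prod_{b\in I}X_b^{y_b-1}$. Here $B$ is the multivariate beta function, and $B(y)^{-1}$ is positive and bounded for our parameters. The mixed densities are therefore continuous, and their sum vanishes everywhere on the face.

Substitute $X_b=e^{t_b}/Z(t)$, where $Z(t)=\sum_{b\in I}e^{t_b}$. Canceling common factors gives

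$$\sum_lZ(t)^{-\theta_l}H_l(t)=0,\qquad
H_l(t)=\int_{\Delta_I}\frac{e^{\theta_lx\cdot t}}{B(\theta_lx+e_i+e_j)}\,\zeta_l(dx).$$

Each $H_l$ is entire. Fix real values of all coordinates other than $t_i$. As a function of complex $t_i$, the sum $Z$ has a simple zero. Continue the identity from a real point along a loop that winds $N$ times around this zero. Term $l$ is multiplied by $\exp(-2\pi\sqrt{-1}\,N\theta_l)$.

The numbers $\exp(-2\pi\sqrt{-1}\,\theta_l)$ are distinct. The equations for $N=0,\dots,L-1$ thus form an invertible Vandermonde system, so every $H_l$ vanishes at every real $t$. Uniqueness of the Laplace transform gives $\zeta_l=0$ on $\Delta_I$. ∎

*Proof of Theorem 2.* By compactness, it suffices to treat a finite family $f^1,\dots,f^L$. Choose distinct $\theta_1,\dots,\theta_L\in(0,1)$. For each $i<j$, Lemma 7 gives one polynomial $A_{ij}$ such that

$$\Big\|\frac{\theta_l}{\theta_l+1}U_{\theta_l}^{ij}A_{ij}-(f_i^l-f_j^l)\Big\|_\infty\le\frac\varepsilon2\qquad\text{for all }l.\tag{11}$$

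Put $A_{ji}=-A_{ij}$, $A_{ii}=0$, and $Q_i(X)=\sum_jX_jA_{ij}(X)$. Then $\sum_iX_iQ_i(X)=0$.

On $\Delta$, write the $Q_i$ as homogeneous polynomials of a common degree $d\ge1$, with symmetric coefficients $b_i(j_1,\dots,j_d)$. For $k\ge d$, define $a_{i|\mathbf k}$ as the average of $b_i$ over ordered $d$-tuples of distinct co-players. This game does not depend on $l$. Eq. (1) becomes

$$F_i^\Gamma(a,x)=\mathbb E\big[(\mathbf 1_{s_u=i}-\mathbf 1_{s_v=i})\,b_{s_u}(s_{z_1},\dots,s_{z_d})\big].\tag{12}$$

Suppose first that these $d+2$ labels have the Ewens distribution with parameter $\theta_l$. Their strategies are then independent samples from $X\sim\mathrm{Dirichlet}(\theta_lx)$, and Eq. (12) equals

$$\mathbb E[X_iQ_i(X)]=x_i\sum_{j\ne i}x_j\,\frac{\theta_l}{\theta_l+1}U_{\theta_l}^{ij}A_{ij}(x).$$

By Eq. (11), this is within $\varepsilon x_i/2$ of the replicator field of $f^l$.

Conditional on any partition, the expectation in Eq. (12) has absolute value at most $2x_i\max|b|$. This bound does not depend on $k$. For all large $k$, Lemma 6 therefore supplies graphs of any prescribed girth for which the remaining error is at most $\varepsilon x_i/2$. ∎

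### Pool punishment

*Proof of Theorem 3.* Consider a population of punishers $O$ and defectors. Let $Y$ be the number of punishers among the co-players of $u$. The payoff of $u$ in the sampled game is

$$\frac{rc}{k+1}Y-\kappa\,\mathbf 1_{s_u=O}-\beta\,\mathbf 1_{s_u\ne O}\mathbf 1_{Y\ge1}.$$

The first term contributes nothing to Eq. (1). To see this, let $N_w$ be the number of punishers in the group of $w$. At neutral equilibrium, $\mathbb E[N_w(N_w-1)]$ is constant in time. Differentiating it and averaging over $w$ gives $\mathbb E[(\mathbf 1_{s_u=O}-\mathbf 1_{s_v=O})Y]=0$.

Let $R_\Gamma$ be the probability that the clan of $v$ contains a co-player of $u$, conditional on $u$ and $v$ lying in different clans. The other two terms give

$$F_O^\Gamma=\gamma_\Gamma(\beta R_\Gamma-\kappa)\,x_O+O(x_O^2).$$

Thus $\beta^\star(\Gamma)=\kappa/R_\Gamma$. The event $w\in\{u,v\}$ has probability $2/(k+1)$ and is independent of the conditioning. On this event, $v$ is itself a co-player. Hence $2/(k+1)\le R_\Gamma\le1$, which proves the general bounds.

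On $\mathbb T$, suppose that $w\notin\{u,v\}$. One co-player is at distance $2$ from $v$, and the other $k-1$ are at distance $3$. Therefore

$$R_{\mathbb T}\le\frac2{k+1}+\frac{2(k-1)^{-2}}{\gamma_{\mathbb T}}=\frac2{k+1}+\frac2{(k-1)(k-2)} .$$

This proves the assertion for the tree.

Finally, take the Ewens distribution with $\theta=1$ on $d+2$ labels. By Eq. (5), labels $1$ and $2$ are separated with probability $1/2$, and label $2$ is a singleton with probability $1/(d+2)$. Conditional on separation, label $2$ is therefore joined to a co-player with probability $1-2/(d+2)$. Choose $d$ large and apply Lemma 6. For all large $k$, this gives graphs of any prescribed girth with $R_\Gamma\ge1/(1+\varepsilon)$. ∎
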